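# How small can the latent sphere be? Dimension thresholds and the Jeffreys prior in contrastive simulation-based inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Embed and Emulate (E&E) estimates a posterior from the cosine similarity of a data embedding and a parameter embedding on the unit sphere in $\mathbb R^n$. Its guarantees, an exact posterior and a constant normalizer, presume that the true likelihood-to-evidence ratio already has this form. We drop that hypothesis and determine how small $n$ can be for a regular simulator with $s$ identifiable parameters, as the observations become more informative. The error can be made to vanish if and only if $n\ge s+1$, whatever the curvature of the Fisher metric. At $n=s+1$, the normalizer of every nearly optimal model is asymptotically proportional to the prior divided by the Jeffreys prior, even under the symmetric loss. A constant normalizer costs exactly one more dimension, unless the prior is Jeffreys and the parameter space is a piece of Euclidean space or of a round sphere. Below the threshold, the posterior error diverges for $n=2$ but stays bounded for $n=3$, however large $s$ is.

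**Keywords:** simulation-based inference, contrastive representations, latent dimension, Jeffreys prior, Fisher metric

## 1 Introduction

Simulation-based inference estimates the parameters of a model whose likelihood can be sampled but not evaluated. The E&E method of Jiang, Lu and Willett (2024) maps the data and the parameters to a common sphere and tilts the prior by the similarity of their images. If some pair of embeddings represents the true ratio, then minimizing the symmetric InfoNCE loss returns the true posterior, with a normalizer that does not depend on the data. The authors suggest shrinking the latent dimension to force compression, and they use the constancy of the normalizer as a diagnostic.

However, exact representation requires the simulator to be a finite-dimensional exponential family. For other simulators, this theory says neither how far the dimension can be reduced nor what then happens to the normalizer.

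We answer both questions for long or precise observations, where the posterior of the identifiable parameters is approximately Gaussian. The two guarantees of E&E turn out to have different dimension thresholds.

### 1.1 Contributions

1. We prove that the excess symmetric loss can be made to vanish exactly when $n\ge s+1$ (Theorem 1).
2. We identify the normalizer at $n=s+1$. It is asymptotically proportional to the ratio of the prior to the Jeffreys prior (Theorem 2).
3. We show that a constant normalizer is always attainable at $n=s+2$, and we classify the simulators for which it is attainable at $n=s+1$ (Theorem 4).
4. We determine the order of the posterior error for $2\le n\le s$. Three latent coordinates capture all but a bounded part of a mutual information that tends to infinity, whereas two capture only a fraction $1/s$ of it (Theorem 5).

### 1.2 Related work

**Latent dimension.** Stuart and Wolf (2026) prove universal approximation for two-tower models of unrestricted dimension. They also give a sharp threshold for one fixed example; their lower bound, like ours, evaluates the log ratio at finitely many points. Li et al. (2026) bound the error by a spectral tail of the log ratio, which in general requires a growing dimension to reach zero. Gui, Ma and Ma (2025) show that minimizers adapt to the intrinsic dimension when perfectly aligned representations exist.

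Closest to Theorem 1, Gulati et al. (2026) find that unnormalized inner-product critics saturate at one more than the latent dimension for jointly Gaussian latents. Theorem 1 covers arbitrary regular models and arbitrary Fisher metrics, and it keeps the unit-norm constraint.

**Latent geometry and normalization.** Zimmermann et al. (2021) recover a uniformly distributed spherical latent under von Mises–Fisher noise, and Jiang et al. extend this to two domains. Chen et al. (2026) derive local isometry from a surrogate of the contrastive loss for smooth encoders. Data-dependent normalizers are studied by Andreas et al. (2015), Ma and Collins (2018) and Miller et al. (2022). Baptista, Stuart and Tran (2025) compare conditional and joint losses in Gaussian models. We know of no earlier identification of the normalizer with a prior ratio, or of the dimension needed to make it constant.

**Borrowed tools.** We use the information expansion of Clarke and Barron (1994), a compactness argument in the style of Bourgain, Brezis and Mironescu (2001), and a volume comparison from Burago and Ivanov (2010). The three-dimensional construction combines the ordering of Morton (1966) with a randomly shifted dyadic grid, as in Arora (1998).

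## 2 Problem setup

Consider a family of simulators $p(y\mid\phi)$ on standard Borel spaces, indexed by $\epsilon\to0$. For $T$ independent observations, $\epsilon=T^{-1/2}$. The prior is fixed. The likelihood depends on $\phi$ only through $\psi=\Pi(\phi)\in\Psi=[0,1]^s$, so $\phi$ may contain any number of redundant parameters. The prior density $p(\psi)$ is continuous and strictly positive on $\Psi$.

A *model of dimension $n$* consists of a temperature $\tau>0$ and measurable maps $f(y),g(\phi)\in\mathbb S^{n-1}$. Its posterior is
$$q(\phi\mid y)=C(y)^{-1}e^{f(y)\cdot g(\phi)/\tau}p(\phi),$$
where $C(y)$ is the normalizer. Likewise, $q(y\mid\phi)\propto e^{f(y)\cdot g(\phi)/\tau}p(y)$. With $\bar C=\mathbb E\,C(y)$, define
$$
\begin{aligned}
\Delta_{\rm post}&=\mathbb E\,D_{\rm KL}\big(p(\phi\mid y)\,\|\,q(\phi\mid y)\big),\\
\Delta_{\rm sym}&=\Delta_{\rm post}+\mathbb E\,D_{\rm KL}\big(p(y\mid\phi)\,\|\,q(y\mid\phi)\big),\\
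\Delta_{\rm const}&=D_{\rm KL}\big(p(\phi,y)\,\|\,\bar C^{-1}e^{f(y)\cdot g(\phi)/\tau}p(\phi)p(y)\big).
\end{aligned}
$$
Let $I$ be the mutual information of $\phi$ and $y$. Then $\Delta_{\rm post}-I$ and $\Delta_{\rm sym}-2I$ are the one-sided and symmetric InfoNCE losses in the infinite-batch limit (Jiang et al., 2024). The third error is small when a single constant normalizes the ratio accurately. By Jensen's inequality,
$$\Delta_{\rm post}\le\Delta_{\rm sym}\le2\Delta_{\rm const}.$$

A star, as in $\Delta^*_{\rm sym}(n)$, denotes the infimum over all models of dimension $n$. These infima are nonincreasing in $n$. Models may depend on $\epsilon$, and all limits are as $\epsilon\to0$.

## 3 Proposed approach

Put $u=f(y)/\sqrt\tau$ and $v=g(\phi)/\sqrt\tau$. The model posterior is then proportional to $e^{-|u-v|^2/2}p(\phi)$, a round Gaussian in the latent space. On a sphere of dimension $s$, matching the true posterior requires $\epsilon v$ to be locally isometric for the Fisher metric. Curvature appears to forbid this.

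We flatten small cells separately and join them by thin margins. Stretching margins of volume $\theta$ by a factor $1/\theta$ would normally cost about $1/\theta$ in loss. The cost can be avoided because $f$ and $g$ are different maps. In the margins we round $v$ to the vertices of a coarse cubic lattice and $u$ to the centers of its cubes. Almost every matched pair is then at the same large distance, which cancels against both normalizers. The cost falls to $\theta\log(1/\theta)$.

This cancellation needs a normalizer that varies. Once the normalizer is required to be constant, the curvature obstruction returns.

## 4 Latent dimension in contrastive simulation-based inference

Let $\mathcal F(\psi)$ be a smooth positive definite matrix field on $\Psi$, which plays the role of the Fisher information. Write
$$|z|_\psi^2=z^\top\mathcal F(\psi)z,\qquad J=\sqrt{\det\mathcal F},\qquad \mathrm{vol}(d\psi)=J\,d\psi,\qquad \omega(\psi)=(2\pi\epsilon^2)^{s/2}\,\frac{p(\psi)}{J(\psi)}.$$
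The Jeffreys prior is $p_J=J/\mathrm{vol}(\Psi)$. The following assumption is in force throughout. Proofs are in Appendix A.

**Assumption 1 (regular simulator).**

- **(A1)** There is an estimator $\hat\psi(y)\in\Psi$ such that $\xi=(\hat\psi-\psi)/\epsilon$ converges in law to $N(0,\mathcal F(\psi)^{-1})$ given any interior $\psi$. Under the joint law, each moment of $|\xi|$ is bounded in $\epsilon$.
- **(A2)** $I=-\mathbb E\log\omega(\psi)-s/2+o(1)$.
- **(A3)** For some $c_0>0$, the total variation distance between $p(y\mid\psi)$ and $p(y\mid\psi')$ is at most $1/2$ whenever $|\psi-\psi'|\le c_0\epsilon$.

These are classical properties of regular i.i.d. models. Condition (A1) is efficiency of maximum likelihood (Ibragimov and Has'minskii, 1981), (A2) is the Clarke–Barron expansion, and (A3) follows from tensorization of the Hellinger distance. Appendix A.6 verifies them directly for a class that realizes every metric $\mathcal F$.

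### 4.1 Learning the posterior in $s+1$ dimensions

The dimension needed for an accurate posterior depends only on the number of identifiable parameters.

**Theorem 1.**

1. *If $n\ge s+1$, then $\Delta^*_{\rm sym}(n)\to0$.*
2. *If $n\le s$, then $\liminf\Delta^*_{\rm post}(n)>0$.*

### 4.2 Identifying the normalizer

At the threshold, accuracy determines the local form of the model. For $z\in\mathbb R^s$, let $\phi_z$ be a fresh draw from the prior conditioned on $\Pi(\phi_z)=\psi+\epsilon z$. It is defined with probability tending to one.

**Theorem 2.** *Let $n=s+1$, and take any sequence of models with $\Delta_{\rm post}\to0$. Then $\tau\to0$ and*
$$C(y)=(1+o_P(1))\,\frac{e^{1/\tau}(2\pi\epsilon^2)^{s/2}}{\mathrm{vol}(\Psi)}\cdot\frac{p(\psi)}{p_J(\psi)}.$$
*Moreover, for each fixed $z$,*
$$\frac{|f(y)-g(\phi)|^2}{\tau}=|\xi|_\psi^2+o_P(1),\qquad \frac{|g(\phi_z)-g(\phi)|^2}{\tau}=|z|_\psi^2+o_P(1).$$

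No continuity of $f$ or $g$ is assumed. Combining the two theorems describes the outcome of training with the symmetric loss.

**Corollary 3.** *Let $n=s+1$, and take models whose symmetric loss is within $o(1)$ of its infimum. Then $\Delta_{\rm sym}\to0$. There are constants $c_\epsilon$ with $C(y)/c_\epsilon\to1$ in probability if and only if $p=p_J$.*

Thus the constancy proved by Jiang et al. under exact representation can fail even when the excess loss tends to zero.

### 4.3 Making the normalizer constant

One extra coordinate repairs the normalizer. Without it, even the Jeffreys prior is usually not enough.

**Theorem 4.** *If $n\ge s+2$, then $\Delta^*_{\rm const}(n)\to0$. Furthermore, the following are equivalent.*

- *(a) $\Delta^*_{\rm const}(s+1)\to0$.*
- *(b) $\liminf\Delta^*_{\rm const}(s+1)=0$.*
- *(c) The prior of $\psi$ is $p_J$, and the Riemannian manifold $((0,1)^s,\mathcal F)$ is isometric to an open subset of $\mathbb R^s$ or of a round $s$-sphere.*

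This is an asymptotic converse to the von Mises–Fisher example of Jiang et al. In the smallest dimension, both guarantees of E&E hold only if the parameter is uniform on a piece of a sphere, possibly of infinite radius, and is observed with isotropic noise.

### 4.4 Compressing below the threshold

The mutual information is $s\log(1/\epsilon)+O(1)$. One might therefore expect each missing dimension to cost $\log(1/\epsilon)$. This holds for the circle and fails for every larger sphere.

**Theorem 5.** *For every $s$, we have $\Delta^*_{\rm post}(3)=O(1)$ and $\Delta^*_{\rm const}(4)=O(1)$. In contrast,*
$$\Delta^*_{\rm post}(2)=(s-1)\log(1/\epsilon)+O(\log\log(1/\epsilon)).$$

The construction for $n=3$ orders the parameters along a space-filling curve. The encoder uses its second degree of freedom to widen the posterior when the estimate is near a jump of that ordering.

## 5 Examples

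In each example the prior is restricted to a compact parameter box.

**Radial redundancy.** Let $\phi$ be uniform on the annulus $1\le|\phi|\le2$ in the plane, and observe $y\sim N(|\phi|,\epsilon^2)$. This has the same redundancy as the Lorenz 96 experiment of Jiang et al., with $s=1$. A circle suffices for the posterior, and every nearly optimal model on the circle has $C(y)$ asymptotically proportional to $|\phi|$.

**Categorical data.** With $s+1$ outcomes, the square roots of the probabilities identify the Fisher metric with that of a round sphere. A constant normalizer needs $n=s+1$ under the Jeffreys prior and $n=s+2$ under every other prior.

**Unknown mean and variance.** The normal family has $s=2$ and negative curvature. Its posterior needs $n=3$, while a constant normalizer needs $n=4$ under every prior.

## 6 Discussion

For regular simulators, E&E needs one more coordinate than there are identifiable parameters. Its normalization property generally needs a second. At the smaller dimension, variation in $C(y)$ is expected of an accurate posterior, and it measures how far the prior is from the Jeffreys prior.

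Our results concern population losses, and they give no rate in Theorem 1(1). At fixed $\tau$ the errors are continuous under convergence in probability of $f$ and $g$, so any encoder class that is dense in that sense has the same infima. We do not show that gradient descent finds these encoders. Theorem 2 makes no claim about the much larger dimensions used in the Lorenz 96 experiment. We also leave open whether $\Delta^*_{\rm sym}(3)$ is bounded when $s\ge3$.

## Appendix A. Theoretical proofs

Constants in $O(\cdot)$ and $\lesssim$ depend only on the family of simulators and the prior, unless a subscript says otherwise.

### A.1 Preliminaries

The points $u,v$ lie on the sphere of radius $R=\tau^{-1/2}$. Define
$$Z(y)=\int e^{-|u(y)-v(\phi')|^2/2}p(d\phi'),\qquad Z'(\phi)=\int e^{-|u(y')-v(\phi)|^2/2}p(dy').$$
Then $Z=e^{-1/\tau}C$, and
$$
\begin{aligned}
\Delta_{\rm post}&=I+\tfrac12\mathbb E|u-v|^2+\mathbb E\log Z,\\
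\Delta_{\rm sym}-\Delta_{\rm post}&=I+\tfrac12\mathbb E|u-v|^2+\mathbb E\log Z',\\
\Delta_{\rm const}&=I+\tfrac12\mathbb E|u-v|^2+\log\mathbb EZ.
\end{aligned}\tag{1}
$$
A *flat model in $\mathbb R^m$* is a pair of bounded measurable maps $u(y),v(\phi)\in\mathbb R^m$, with errors defined by (1). The next lemma uses the standard device of a padding coordinate.

**Lemma 6.** *The errors of a flat model in $\mathbb R^m$ are limits of errors of models of dimension $m+1$. Moreover, $\Delta^*_{\rm const}(m+2)$ is at most the posterior error of the flat model.*

*Proof.* Apply $x\mapsto(x,\sqrt{R^2-|x|^2})$ to $u$ and $v$. As $R\to\infty$, all distances converge uniformly, which gives the first claim. For the second, let $z_0=\inf Z>0$. Append the coordinate $\sqrt{2\log(Z/z_0)}$ to $u$ and the coordinate $0$ to $v$. The posterior is unchanged and the new $Z$ is the constant $z_0$. Now apply the first claim. ∎

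Let $P$ be the law of $(y,\phi)$, and let $Q=p(y)q(\phi\mid y)$. Let $\gamma_y$ be the density of $N(\hat\psi,\epsilon^2\mathcal F(\hat\psi)^{-1})$. Define $\Gamma$ by drawing $y\sim p(y)$, then $\psi\sim\gamma_y$, then $\phi\sim p(\phi\mid\psi)$, with a cemetery value of $\phi$ when $\psi\notin\Psi$. Part (i) below is a Bernstein–von Mises theorem in relative entropy (compare Clarke, 1999).

**Lemma 7.**

*(i) $D_{\rm KL}(P\|\Gamma)\to0$.*

*(ii) Let $\ell=-|u-v|^2/2-\log Z$. For every event $B$,*
$$\mathbb E[\ell^+1_B]\le s\log(1/\epsilon)\Pr(B)+O(1).$$

*(iii) Suppose that $e\ge0$ and $d(\phi,\phi')\le e(y,\phi)+e(y,\phi')$ for all $y$. Put $a(\phi)=\mathbb E[e\mid\phi]$. If $|\Pi(\phi)-\Pi(\phi')|\le c_0\epsilon$, then $d(\phi,\phi')\le2a(\phi)+2a(\phi')$.*

*Proof.* (i) By (A1),
$$D_{\rm KL}(P\|\Gamma)=I+\mathbb E\log\frac{p(\psi)}{\gamma_y(\psi)}=I+\mathbb E\log\omega(\psi)+\frac s2+o(1).$$
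This tends to zero by (A2).

(ii) Let $r$ be the true likelihood-to-evidence ratio, and write
$$\ell=\log\frac{e^\ell}{r}+\log\frac{r\,p(\psi)}{\gamma_y(\psi)}+\log\frac{\gamma_y(\psi)}{p(\psi)}.$$
Since $\log^+t\le t$, the positive part of the first term has mean at most $1$, as does the negative part of the second. The second term has mean $o(1)$ by (i). The third is at most $s\log(1/\epsilon)+O(1)$.

(iii) Integrate the hypothesis against the minimum of the two laws of $y$. By (A3), this measure has mass at least $1/2$. ∎

### A.2 Learning the posterior in $s+1$ dimensions

*Proof of Theorem 1(1).* Fix $\theta\in(0,1/4)$. By Lemma 6, it suffices to build flat models in $\mathbb R^s$ with $\limsup\Delta_{\rm sym}\lesssim\theta\log(1/\theta)$.

**The cells.** By Vitali's covering theorem, choose finitely many disjoint closed Euclidean balls $\bar B(c_i,r_i)$ inside $\Psi$ that cover all but volume $\theta$. Take them so small that on each ball $p$ and $\mathcal F$ are within a factor $1+\theta$ of their values at $c_i$. Put
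$$K_i=\bar B(c_i,(1-\theta)r_i),\qquad K=\bigcup_iK_i.$$
Call $\Psi\setminus K$ the *margin*. Its prior probability is $O(\theta)$. The *pieces* are the margin and the sets $K_i$.

Choose $L$ so that the eigenvalues of $\mathcal F^{1/2}$ lie in $[1/L,L]$, and put $A_i=\mathcal F(c_i)^{1/2}$. Define $H(x)=Lx$ outside the balls, and
$$H(c_i+z)=Lc_i+M_tz,\qquad M_t=(1-t)A_i+tL\,\mathrm{Id},\qquad |z|\le r_i.$$
Here $t=0$ for $|z|\le(1-\theta)r_i$, and $t$ then increases linearly in $|z|$ to $1$ at $|z|=r_i$.

The spheres about $c_i$ map to strictly nested ellipsoids, so $H$ is a homeomorphism of $\mathbb R^s$. Its Lipschitz constant is $O(1/\theta)$. The matrix $M_t^{-1}(L\,\mathrm{Id}-A_i)$ is positive semidefinite, so on the balls
$$\det DH=\det M_t\left(1+\frac{t'}{|z|}\,z^\top M_t^{-1}(L\,\mathrm{Id}-A_i)z\right)\ge L^{-s}.$$
Hence $H(\psi)$ has density $O(1)$.

**The model.** Let $b=\theta^{-2}$ and $D=sb^2/8$. For $x\in K$, set $u(x)=v(x)=H(x)/\epsilon$. For $x$ in the margin, let $v(x)$ be a nearest point of $b\mathbb Z^s$ to $H(x)/\epsilon$, and let $u(x)$ be a nearest point of $b(\mathbb Z+\frac12)^s$. The model is $u=u(\hat\psi)$, $v=v(\psi)$.

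**The distance term.** We always have $|u-v|\le\mathrm{Lip}(H)|\xi|+b\sqrt s$. There are three cases.

- The points $\psi,\hat\psi$ lie in different pieces. This has probability $o(1)$, so by the moment bounds it contributes $o(1)$.
- Both lie in $K_i$. Then $|u-v|^2\le(1+\theta)|\xi|^2_\psi$.
- Both lie in the margin. If $\mathrm{Lip}(H)|\xi|<b/2$, each coordinate of $(u-v)/b$ is a half-integer of modulus less than $3/2$. Thus $|u-v|^2/2=D$ exactly. Otherwise $|\xi|\gtrsim1/\theta$ and $|u-v|\lesssim|\xi|/\theta$, which contributes $O(\theta^2\,\mathbb E|\xi|^6)$.

Therefore
$$\tfrac12\mathbb E|u-v|^2\le\tfrac s2+D\Pr(\psi\notin K)+O(\theta)+o(1).\tag{2}$$

**The normalizers.** Put $w=\omega(c_i)$ on $K_i$, and $w=(b\epsilon)^se^{-D}$ on the margin. With $k(x,x')=e^{-|u(x)-v(x')|^2/2}$, define
$$W_1(x)=\int\frac{k(x,x')}{w(x)}\,p(x')\,dx',\qquad W_2(x)=\int\frac{k(x,x')}{w(x')}\,p(x')\,dx'.$$
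The inequality $\log t\le t-1$ and Fubini's theorem give
$$
\begin{aligned}
\mathbb E\log Z&\le\mathbb E\log w(\hat\psi)+\mathbb EW_1(\hat\psi)-1,\\
\mathbb E\log Z'&\le\mathbb E\log w(\psi)+\mathbb EW_2(\hat\psi)-1.
\end{aligned}\tag{3}
$$
Rounding changes distances by at most $b\sqrt s$, and $H(\psi)$ has bounded density. Thus $W_1,W_2=O_\theta(1)$ everywhere.

Call $x$ *far* if $H(x)$ is at distance at least $\sqrt\epsilon$ from $H(\partial K)$. The estimate $\hat\psi$ is far with probability tending to one. For far $x$, all points $x'$ in other pieces satisfy $|u(x)-v(x')|\ge\epsilon^{-1/2}-b\sqrt s$. They contribute $o(1)$ to $W_j(x)$, uniformly in $x$.

For far $x\in K_i$, a Gaussian integral now gives $W_j(x)\le1+\theta+o(1)$. For far $x$ in the margin, each lattice point carries prior mass $O((b\epsilon)^s)$, and
$$\sum_{v\in b\mathbb Z^s}e^{-|u(x)-v|^2/2}=\Big(\sum_{m\in\mathbb Z}e^{-b^2(m+1/2)^2/2}\Big)^s\lesssim e^{-D}.$$
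So $W_j(x)\le O(1)+o(1)$ there. Altogether, $\mathbb EW_j(\hat\psi)\le1+O(\theta)+o(1)$.

The function $w/\epsilon^s$ is constant on each piece and independent of $\epsilon$. Hence $\mathbb E\log w(\hat\psi)=\mathbb E\log w(\psi)+o(1)$, and
$$\mathbb E\log w(\psi)\le\mathbb E\log\omega(\psi)-D\Pr(\psi\notin K)+O(\theta\log b).\tag{4}$$
Insert (2)–(4) and (A2) into (1). The terms containing $D$ cancel, leaving $O(\theta\log(1/\theta))+o(1)$. ∎

### A.3 Identifying the normalizer

Write $v_z=v(\phi_z)$. We first turn a small posterior error into an approximate identity.

**Lemma 8.** *If $\Delta_{\rm post}\to0$, then for each fixed $z$,*
$$\tfrac12|u-v_z|^2+\log\frac{Z(y)}{\omega(\psi)}=\tfrac12|z-\xi|_\psi^2+o_P(1).\tag{5}$$
*For $z=0$, this also holds with $v$ in place of $v_0$.*

*Proof.* By Pinsker's inequality and Lemma 7(i), the laws $P,Q,\Gamma$ are within $o(1)$ of each other in total variation. Hence
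$$\frac{dQ}{d\Gamma}=\frac{e^{-|u-v|^2/2}\,p(\psi)}{Z(y)\,\gamma_y(\psi)}\longrightarrow1\quad\text{in }\Gamma\text{-probability}.$$
Define $\Gamma_z$ like $\Gamma$, with the Gaussian shifted by $\epsilon z$. The density ratio of the two Gaussians has second moment $e^{|z|^2_{\hat\psi}}$. By Cauchy–Schwarz, $\Gamma_z(B)\lesssim_z\Gamma(B)^{1/2}$ for all $B$.

The law of $(y,\phi_z)$ is within $o(1)$ of $\Gamma_z$. So $\frac{dQ}{d\Gamma}(y,\phi_z)\to1$ in probability. Take logarithms and use the continuity of $p$ and $\mathcal F$. Finally, $(y,\phi)$ has the same law as $(y,\phi_0)$. ∎

The next lemma is deterministic. Let $\mathcal Z\subset\mathbb R^s$ be a finite set on which no nonzero polynomial of degree at most four vanishes identically. Any finite superset of $\{0,\dots,4\}^s$ qualifies.

**Lemma 9.** *Fix an inner product on $\mathbb R^s$, with norm $\|\cdot\|$, and affinely independent points $\xi_0,\dots,\xi_s$. Consider a sequence of configurations $u_0,\dots,u_s,v,(v_z)_{z\in\mathcal Z}$, each on a sphere of some radius $R$ about the origin of $\mathbb R^n$, such that*
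$$u_i\cdot(v_z-v)\to\langle\xi_i,z\rangle-\tfrac12\|z\|^2.$$
*Then $n\ge s+1$. If $n=s+1$, then $R\to\infty$, $|v_z-v|\to\|z\|$ and $|u_i-v|\to\|\xi_i\|$.*

*Proof.* After a linear change of variables, the inner product is the standard one. The vectors $\hat z=(z,-|z|^2/2)$, for $z\in\mathcal Z$, span $\mathbb R^{s+1}$. Let $U$ have rows $u_i$, and let $\Xi$ be the invertible matrix with rows $(\xi_i,1)$. The hypothesis says that
$$m_z:=\Xi^{-1}U(v_z-v)\to\hat z.$$
So $U$ eventually has rank $s+1$, and $n\ge s+1$.

Now let $n=s+1$. Put $B=U^{-1}\Xi$, $M=B^\top B$ and $h=B^\top v$. Then $v_z-v=Bm_z$ and $B^\top u_i=(\xi_i,1)$. The equation $|v_z|=|v|$ becomes
$$m_z^\top Mm_z+2h\cdot m_z=0.$$
Normalize the pair $(M,h)$ to have norm one, and let $(M_*,h_*)$ be any limit point. The quartic $\hat z^\top M_*\hat z+2h_*\cdot\hat z$ vanishes on $\mathcal Z$, and hence identically. Comparing terms of each degree shows that $(M_*,h_*)$ is a multiple of $(\mathrm{diag}(\mathrm{Id}_s,0),e_{s+1})$. The multiple is positive because $M_*$ is positive semidefinite. So $\lambda=h_{s+1}$ is eventually positive, and
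$$M/\lambda\to\mathrm{diag}(\mathrm{Id}_s,0),\qquad h/\lambda\to e_{s+1}.$$

Let $\sigma>0$ be the Schur complement of the upper $s\times s$ block of $M/\lambda$. Then $\sigma\to0$. For bounded vectors $a,a'$ whose last coordinates tend to $1$, block inversion gives $a^\top(M/\lambda)^{-1}a'\sim1/\sigma$. Since $x\cdot x'=(B^\top x)^\top M^{-1}(B^\top x')$, we obtain
$$R^2=|u_i|^2\sim\frac1{\lambda\sigma},\qquad R^2=|v|^2\sim\frac\lambda\sigma,\qquad u_i\cdot v\sim\frac1\sigma.$$
Thus $\lambda\to1$, $R\to\infty$, and $d=u_i-v$ satisfies $|d|=o(R)$. It also follows that $|v_z-v|^2=m_z^\top Mm_z\to|z|^2$.

The Gram matrix of $Be_1,\dots,Be_s,v/R$ tends to the identity. Moreover,
$$d\cdot Be_j=(\xi_i)_j-h_j\to(\xi_i)_j,\qquad d\cdot v/R=-|d|^2/(2R)=o(|d|).$$
Therefore $|d|^2=|\xi_i|^2+o(1)+o(|d|^2)$, which gives $|d|\to|\xi_i|$. ∎

*Proof of Theorem 1(2) and Theorem 2.* Suppose that $\Delta_{\rm post}\to0$ along a sequence. Given $\phi$, draw independent observations $y_0=y,y_1,\dots,y_s$, with embeddings $u_i$ and scaled errors $\xi_i$. Subtracting two instances of (5) gives
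$$u_i\cdot(v_z-v)=\langle\xi_i,z\rangle_\psi-\tfrac12|z|_\psi^2+o_P(1),\qquad z\in\mathcal Z.\tag{6}$$
By (A1), the tuple $(\psi,\xi_0,\dots,\xi_s)$ converges in law, and in the limit the $\xi_i$ are almost surely affinely independent. With probability arbitrarily close to one, the tuple therefore eventually lies in a compact set of such nondegenerate tuples.

Take any events whose probabilities are bounded below along a subsequence. We can pick one outcome from each so that, along a further subsequence, the errors in (6) vanish and the tuple has a nondegenerate limit. Lemma 9 applies to these outcomes. Taking the sure event gives $n\ge s+1$, which is Theorem 1(2). It also gives $\tau\to0$ when $n=s+1$.

For $n=s+1$, include the given $z$ in $\mathcal Z$. Consider the event that one of the two distance formulas in Theorem 2 fails by more than a fixed amount. If its probability did not tend to zero, Lemma 9 would give a contradiction. Finally, (5) with $z=0$ yields $Z/\omega(\psi)\to1$ in probability, which is the formula for $C(y)$. ∎

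Corollary 3 follows because $p/p_J$ is a fixed continuous function, and it is constant only if $p=p_J$.

### A.4 Making the normalizer constant

*Proof of Theorem 4.* The first claim follows by applying Lemma 6 to the flat models of Appendix A.2. Clearly (a) implies (b).

**(c) implies (a).** Let $V$ be the isometry into $\Sigma$, where $\Sigma$ is $\mathbb R^s$ or a sphere centered at the origin. It extends to a Lipschitz map on $\Psi$. Take $u=V(\hat\psi)/\epsilon$ and $v=V(\psi)/\epsilon$. Then $\mathbb E|u-v|^2\to s$ by (A1). The point $V(\psi)$ is uniform on a subset of $\Sigma$ of area $\mathrm{vol}(\Psi)$. Hence
$$Z\le\frac1{\mathrm{vol}(\Psi)}\int_\Sigma e^{-|V(\hat\psi)-x|^2/2\epsilon^2}dx=(1+o(1))\,\omega,$$
where $\omega$ is constant because $p=p_J$. Now use (1), (A2) and, in the flat case, Lemma 6.

**(b) implies (c).** Take models with $n=s+1$ and $\Delta_{\rm const}\to0$ along a sequence. Theorem 2 applies to them.

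*Step 1: the prior.* With $\bar Z=\mathbb EZ$,
$$\Delta_{\rm const}-\Delta_{\rm post}=\mathbb E\big[Z/\bar Z-1-\log(Z/\bar Z)\big]\to0.$$
So $Z/\bar Z\to1$ in probability. By Theorem 2, $p=p_J$ and $\bar Z/\omega\to1$, where $\omega=(2\pi\epsilon^2)^{s/2}/\mathrm{vol}(\Psi)$.

Equations (1) and (A2) now give $\mathbb E|u-v|^2\to s$. Also, $|u-v|^2$ converges in law to $\chi_s^2$. These two facts imply that $|u-v|^2$ is uniformly integrable.

*Step 2: a limit map.* Apply Lemma 7(iii) with $d=|v(\phi)-v(\phi')|^2$ and $e=2|u-v|^2$. The law of $\phi_z$ has bounded density with respect to the prior. So the variables $|v_z-v|^2$, taken as zero where undefined, are uniformly integrable over $\epsilon$ and $|z|\le c_0$. By Theorem 2, they converge to $|z|_\psi^2$ in $L^1$.

Put $V_\epsilon(\psi)=\epsilon\,\mathbb E[v\mid\psi]$. The case $z=0$ gives $\mathbb E|\epsilon v-V_\epsilon(\psi)|^2\to0$. By Jensen's inequality, the difference quotients
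$$D_\epsilon^z=\frac{V_\epsilon(\cdot+\epsilon z)-V_\epsilon}{\epsilon}$$
are bounded in $L^2_{\rm loc}$, uniformly for $|z|\le c_0$. For continuous $\chi\ge0$ with compact support in the open box, it also gives
$$\limsup\int\chi\,|D_\epsilon^z|^2\,p\le\int\chi\,|z|_\psi^2\,p.\tag{7}$$

Mollify $V_\epsilon$ at scale $c_0\epsilon$. The result differs from $V_\epsilon$ by $O(\epsilon)$ in $L^2_{\rm loc}$, and its gradient is bounded in $L^2_{\rm loc}$. By the Poincaré inequality and Rellich's theorem, there are vectors $t_\epsilon$ and a subsequence along which $V_\epsilon-t_\epsilon\to V$ in $L^2_{\rm loc}$. In particular, $\epsilon v-t_\epsilon\to V(\psi)$ in probability.

The quotients $D_\epsilon^z$ converge weakly to $\partial_zV$. So (7) gives $|\partial_zV|\le|z|_\psi$ almost everywhere. Hence $V$ is 1-Lipschitz for the Fisher path metric.

The points $\epsilon v-t_\epsilon$ lie on spheres $\Sigma_\epsilon$ that meet a fixed bounded set. Along a further subsequence, these spheres converge to a set $\Sigma$, which is a sphere, a hyperplane or a point. The map $V$ takes values in $\Sigma$.

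*Step 3: the limit does not lose volume.* Let $\mathcal H^s$ denote $s$-dimensional area. We claim that for every compact $F\subset\mathbb R^{s+1}$,
$$\mathrm{vol}(V^{-1}F)\le\mathcal H^s(\Sigma\cap F).\tag{8}$$
Fix $\eta\in(0,1)$. Call $\phi$ *good* if the event
$$\{|u-v|\le\eta,\ Z\le(1+\eta)\omega\}$$
has positive probability given $\phi$. By (A1), $\Pr(|\xi|_\psi\le\eta/2\mid\phi)$ tends almost surely to a positive constant. Together with Theorem 2 and Markov's inequality, this shows that $\phi$ is good with probability tending to one.

Let $\mu$ be the law of $v$, and put $k(x,x')=e^{-(1+\eta)|x-x'|^2/2}$. If $|u-v|\le\eta$, then $|u-x|^2\le(1+\eta)|v-x|^2+\eta+\eta^2$ for all $x$. Thus every good $\phi$ satisfies
$$\int k(v(\phi),x)\,\mu(dx)\le e^{2\eta}\omega.\tag{9}$$

Let $F_\delta$ be the closed $\delta$-neighborhood of $F$. Let $\mu_1$ be the law of $v$ restricted to good $\phi$ with $\epsilon v-t_\epsilon\in F_\delta$. Let $\nu$ be area measure on $\{x:|x|=R,\ \epsilon x-t_\epsilon\in F_{2\delta}\}$. Write $|\mu_1|$ and $|\nu|$ for their masses, and put $\kappa=(2\pi/(1+\eta))^{s/2}$.

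Since $R\to\infty$, the integral $\int k(x,x')\,\nu(dx')$ is at most $\kappa+o(1)$ on the whole sphere. Since $\delta/\epsilon\to\infty$, it equals $\kappa+o(1)$ uniformly on the support of $\mu_1$. The kernel $k$ is positive definite, so Cauchy–Schwarz and (9) give
$$|\mu_1|^2(\kappa+o(1))^2\le\iint k\,d\mu_1d\mu_1\iint k\,d\nu\,d\nu\le|\mu_1|\,e^{2\eta}\omega\,|\nu|\,(\kappa+o(1)).$$
Therefore
$$\mathrm{vol}(\Psi)\,|\mu_1|\le(1+o(1))\,e^{2\eta}(1+\eta)^{s/2}\,\mathcal H^s(\Sigma_\epsilon\cap F_{2\delta}).$$
On the other hand, $\liminf|\mu_1|\ge\Pr(V(\psi)\in F)$. Let $\epsilon\to0$, then $\eta\to0$, then $\delta\to0$. This proves (8), and shows in particular that $\Sigma$ is not a point.

*Step 4: rigidity.* Give $\Sigma$ its intrinsic metric $d_\Sigma$. The map $V$ remains 1-Lipschitz because it does not lengthen curves. For compact $B$ in the open box, (8) and the area formula give
$$\mathrm{vol}(B)\le\mathcal H^s(V(B))\le\int_B\mathrm{Jac}\,V\,d\mathrm{vol}\le\mathrm{vol}(B).$$
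So $DV$ is a linear isometry almost everywhere.

To exclude folds, we use the volume comparison of Burago and Ivanov. Let $x\ne x'$ lie in a compact subset of the open box, at Fisher distance $d$. Put $r=\min(r_0,d/2)$, with $r_0$ small depending on that subset. The open balls of radius $r$ about $x$ and $x'$ are disjoint, and each has at least $3/4$ of the volume of a Euclidean ball of radius $r$. Both map into one ball in $\Sigma$ of radius $r+d_\Sigma(V(x),V(x'))$. Balls in $\Sigma$ have at most Euclidean volume, so (8) gives
$$\big(r+d_\Sigma(V(x),V(x'))\big)^s\ge\tfrac32\,r^s.$$

Thus $V$ is injective and locally bi-Lipschitz. By invariance of domain, it is a homeomorphism onto an open subset of $\Sigma$. Its inverse is locally Lipschitz with an isometric differential almost everywhere, and so is locally 1-Lipschitz. Hence $V$ preserves distances locally. A distance-preserving bijection between Riemannian manifolds is a smooth isometry (Myers and Steenrod, 1939), which proves (c). ∎

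### A.5 Compressing below the threshold

*Proof of Theorem 5.* Write $\Lambda=\log(1/\epsilon)$, so that $I=s\Lambda+O(1)$.

**Three and four dimensions.** By Lemma 6, it suffices to find a flat model in $\mathbb R^2$ with $\Delta_{\rm post}=O(1)$.

For $x\in[0,2)^s$, let $m(x)\in[0,1]$ interleave the binary digits of the coordinates of $x/2$. This map sends the uniform law to the uniform law. It sends each dyadic cube of side $2h$ into an interval of length $h^s$. For a shift $\varsigma\in[0,1)^s$, put $t=m(\psi+\varsigma)$ and $\hat t=m(\hat\psi+\varsigma)$. The variable $t$ has density $O(1)$.

Let $h_0\in[\epsilon,2\epsilon)$ be a power of two. For dyadic $h\in[h_0,1]$, let $d_h$ be the distance from $\hat\psi+\varsigma$ to the boundary of its dyadic cube of side $h$. Define
$$\vartheta(y)=\min\Big(1,\ \min_h d_h/\sqrt{h\epsilon}\Big).$$
For a uniform random shift, $\Pr(\vartheta<a)\le\sum_h2sa\sqrt{\epsilon/h}\lesssim a$ when $a\le1$. We may therefore fix a shift with $\mathbb E\log(1/\vartheta)=O(1)$.

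Among dyadic cubes of side at least $h_0$, let $2h$ be the side of the smallest one containing both shifted points. Either $h<\epsilon$, or the points lie in different cubes of side $h\ge h_0$. In the second case $\epsilon|\xi|\ge d_h\ge\vartheta\sqrt{h\epsilon}$. In both cases,
$$|t-\hat t|\le h^s\le\epsilon^s\vartheta^{-2s}(1+|\xi|^2)^s.$$
Put $\sigma(y)^2=\epsilon^{2s}+\mathbb E[(t-\hat t)^2\mid y]$. Since $\vartheta$ depends only on $y$, Jensen's inequality and (A1) give
$$\mathbb E\log\sigma\le-s\Lambda+O(1).$$

Take $v=(\cos t,\sin t)$ and $u=\sigma^{-2}(\cos\hat t,\sin\hat t)$. The model posterior is proportional to
$$\exp\big(-(1-\cos(t-\hat t))/\sigma^2\big)\,p(\phi).$$
For $|x|\le1$ we have $x^2/3\le1-\cos x\le x^2/2$. So the exponent has mean at least $-1/2$, and the displayed measure has mass $O(\sigma)$. Hence $\Delta_{\rm post}\le I+\mathbb E\log\sigma+O(1)=O(1)$.

**Two dimensions, upper bound.** The flat model $u=\hat\psi_1/\epsilon$, $v=\psi_1/\epsilon$ has $\mathbb E|u-v|^2=O(1)$ and $Z\lesssim\epsilon$. Its posterior error is at most $(s-1)\Lambda+O(1)$.

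**Two dimensions, lower bound.** We have $\Delta_{\rm post}=I-\mathbb E\ell$, so it suffices to prove that
$$\mathbb E\ell\le\Lambda+\log\Lambda+O(1).$$
We may assume that the law $\mu$ of $v$ has no atoms. Indeed, we can adjoin a redundant uniform coordinate to $\phi$ and use it to rotate $v$ by an arbitrarily small angle. We may also assume that $\mathbb E\ell\ge0$. Lemma 7(ii) then gives $\mathbb E\ell^-\lesssim\Lambda$.

Going around the circle of radius $R$, repeatedly cut off the shortest arc with length at least $1$ and mass at least $\epsilon^4$. Call these arcs *complete blocks*. Any remainder is one more block. Every block has length at most $1$ or mass at most $\epsilon^4$. Let $j(x)$ be the index of the block containing $x$, and let $d$ be the cyclic distance between indices.

Suppose that the shorter arc from $u$ to $v$ contains $k\ge2$ complete blocks. Every point $x$ in the first of them satisfies
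$$|u-v|^2-|u-x|^2\ge4(k-1)^2/\pi^2,$$
because $\cos\alpha-\cos\beta\ge2(\beta-\alpha)^2/\pi^2$ for $0\le\alpha\le\beta\le\pi$. Restricting the integral $Z$ to that block gives $\ell\le4\Lambda-2(k-1)^2/\pi^2$. In all cases, therefore, $d(j(u),j(v))\lesssim\Lambda+\ell^-$, and so $\mathbb E\,d(j(u),j(v))\lesssim\Lambda$.

Draw $\phi,\phi'$ independently from the prior, with embeddings $v,v'$. Divide the segment from $\psi$ to $\psi'$ into $\lceil\sqrt s/(c_0\epsilon)\rceil$ equal steps, and draw a parameter from the conditional prior at each intermediate point. Each such point has density at most $2^s\max p$. Applying Lemma 7(iii) at each step, with $e=d(j(u),j(v))$, gives
$$\mathbb E\,d(j(v),j(v'))\lesssim\Lambda/\epsilon.$$
So there is an index $j_0$ with $\mathbb E\,d(j(v),j_0)\lesssim\Lambda/\epsilon$. Comparison with a two-sided geometric law bounds the entropy of $j(v)$ by $\Lambda+\log\Lambda+O(1)$.

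Now split the blocks at index distance $\epsilon^{-2}$ from $j_0$. By Markov's inequality, the blocks of length greater than $1$ have total mass at most $(2\epsilon^{-2}+1)\epsilon^4+O(\Lambda\epsilon)$. By Lemma 7(ii), they contribute at most $O(1)$ to $\mathbb E\ell$.

Finally, suppose that $v$ lies in a block $B$ of length at most $1$. It divides $B$ into two arcs; let $\rho$ be the smaller of their masses. If $u\in B$, then $Z\ge e^{-1/2}\mu(B)$. If $u\notin B$, one of the two arcs lies on the shorter arc from $u$ to $v$, so $Z\ge\rho\,e^{-|u-v|^2/2}$. In both cases $\ell\le\frac12-\log\rho$. Given $B$, the ratio $\rho/\mu(B)$ is uniform on $[0,\frac12]$. These blocks therefore contribute at most the entropy of $j(v)$ plus $O(1)$. ∎

### A.6 Verifying the assumption for Gaussian noise

Let $y=m(\psi)+\epsilon\zeta$, where $m$ is a smooth embedding of $\Psi$ in a Euclidean space and $\zeta$ is standard Gaussian. Here $\mathcal F=Dm^\top Dm$. By Nash's embedding theorem, every smooth metric arises in this way.

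The least-squares estimator satisfies $|m(\hat\psi)-m(\psi)|\le2\epsilon|\zeta|$, so $|\xi|\lesssim|\zeta|$. Linearization then gives (A1). Condition (A3) holds because $m$ is Lipschitz.

For (A2), put $a=(m(\psi')-m(\psi))/\epsilon$. Then
$$\frac{p(y)}{p(y\mid\psi)}=\int_\Psi e^{\zeta\cdot a-|a|^2/2}\,p(\psi')\,d\psi'.$$
Substitute $\psi'=\psi+\epsilon z$. For interior $\psi$, the integral divided by $\omega(\psi)$ tends to $e^{|\zeta_\parallel|^2/2}$, where $\zeta_\parallel$ is the projection of $\zeta$ onto the range of $Dm(\psi)$. Since $m$ is bi-Lipschitz, the logarithm of this ratio is $O(1+|\zeta|^2)$. Dominated convergence gives (A2).
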